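# A SHORT PROOF OF CONVERGENCE FOR DECENTRALIZED DIFFUSION MODELS VIA BACKWARD TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of standard and decentralized diffusion probabilistic models (Anonymous, 2026) bounds the total-variation error of posterior-variance DDPM sampling. Its discretization term is $d(9H+5)\rho/4$, where $d$ is the dimension, $H$ is the log-SNR span, and $\rho$ is the relative SNR increment of an equally spaced log-SNR grid. We give a short, self-contained proof of both of its main theorems. The main simplification concerns how discretization and learning errors are combined. Earlier proofs construct two killed Markov chains and compare their path laws. We instead propagate one bounded test function through the learned sampler, so that the two errors add step by step. A streamlined form of a known one-step estimate then makes the discretization errors telescope. The proof gives the smaller term $d(2H+1)\rho$, with the same initialization, network, and routing terms. It applies on every grid, with $\rho$ the largest relative increment, and needs no moment assumption on the data.

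## 1 Introduction

Diffusion probabilistic models (DPMs) produce samples by applying a chain of learned denoising steps to Gaussian noise (Sohl-Dickstein et al., 2015; Ho et al., 2020). In a decentralized DPM, each step uses one of several experts, drawn by a learned router (McAllister et al., 2025). A convergence theorem bounds the output error by the contributions of initialization, discretization, the denoising networks, and the router.

For $N$ steps in dimension $d$, Benton et al. (2024) obtain total variation (TV) discretization error $\widetilde O(\sqrt{d/N})$ without smoothness assumptions. Li & Yan (2025) reach $\widetilde O(d/N)$. Both they and Liang et al. (2026) also treat the posterior-variance sampler under covering conditions. The theorems reproved here are due to Anonymous (2026), whose method is called Joint-Space Gaussian Cancellation (JGC). They give explicit constants under a finite second moment and allow learned routing. The closest earlier argument, and the simplest we know, is that of Aghapour & Bayraktar (2026). They bound the one-step error of the standard sampler by a posterior-covariance expression, which they control through the minimum mean-square error (MMSE).

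First-order analyses face a common obstacle. The discretization error is small in TV between one-step *marginals*, whereas the learning error is a conditional KL divergence under the *true* marginals. Converting each learning error to TV can lose a factor $\sqrt N$. Applying the KL chain rule to the oracle and learned samplers evaluates the errors under the wrong marginals. The earlier proofs in Table 1 resolve this by clipping the oracle densities, adding an absorbing state, and comparing two auxiliary chains. *Can the two errors be added directly, one step at a time?*

In this paper we show that they can. We fix an event and follow the log-moment-generating function of its indicator under the remaining learned steps. This function is bounded, so changing a marginal costs only a multiple of the TV distance. By the Gibbs inequality, changing a kernel costs only the KL divergence.

**Our contributions.**

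- **A direct global comparison.** Lemma 4.1 proves the comparison inequality of JGC, with the same constant, from one recursion. It uses no auxiliary process and no divergence on path space.
- **A telescoping discretization bound on every grid.** Lemma 4.2 bounds the error of a step by the MMSE values at its two endpoints. Its mechanism is known: it is a variant of Lemmas 2–3 of Aghapour & Bayraktar (2026). Our form omits their intermediate resolvent remainder and half-step, and it sums by a scalar inequality.
- **Both JGC theorems in a stronger form.** Theorems 3.1 and 3.2 lower the discretization constant and remove the moment and equal-spacing assumptions. For routing, we follow the JGC argument and shorten its entropy step.

**Table 1: Ingredients of first-order TV proofs.**

| Analysis | One step | Sum over the grid | Learning error |
|---|---|---|---|
| Li & Yan (2025) | Change of variables on typical sets | Schedule-dependent Jacobian estimates | Killed chains, path KL |
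| JGC | Channel interpolation, Gaussian divergence identities | Itô calculus, third-moment tensors, truncation of the data | Killed chains, path KL |
| Aghapour & Bayraktar (2026) | Covariance-resolvent remainder | MMSE inequality at a half-step | Killed chains, path KL |
| This paper | Change of variables, linear estimator | Scalar telescoping | One test-function recursion |

Section 3 states the theorems. Section 4 proves the standard case, and Section 5 adds routing. Appendix A records the origin of each ingredient.

## 2 Preliminaries

We write $\mathrm{TV}(P,Q)=\sup_S\{P(S)-Q(S)\}$, with the supremum over Borel sets. For a measure $\mu$, a kernel $K$, and a function $f$, set $\mu f=\int f\,d\mu$ and $Kf(x)=\int f(z)K(x,dz)$. The output law of $K$ on input $\mu$ is $\mu K$.

### 2.1 Diffusion models and reverse kernels

**Assumption 2.1** (Data and grid)**.** The data law $p_d$ is any Borel probability measure on $\mathbb R^d$. The grid satisfies $1>\alpha_0>\dots>\alpha_N>0$, and $\sigma_i=(1-\alpha_i^2)^{1/2}$.

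Let $Y\sim p_d$ and $Z\sim\gamma^d=\mathcal N(0,I)$ be independent, and let $p_i$ be the law of $X_i=\alpha_iY+\sigma_iZ$. The target is the early-stopped law $p_0$. The posterior of $Y$ given $X_i=x$ is proportional to
$$\exp\{-\|x-\alpha_iy\|^2/(2\sigma_i^2)\}\,p_d(dy).$$
The Gaussian factor makes all its moments finite. Its mean is the oracle denoiser $\bar y_i(x)$. The learned denoiser $\hat y_i:\mathbb R^d\to\mathbb R^d$ is any Borel function.

**The sampler.** With $\beta_i=1-\alpha_i^2/\alpha_{i-1}^2$, the posterior-variance DDPM step from state $x$ with prediction $y$ has law
$$
\mathcal G_i(x,y)=\mathcal N(A_ix+B_iy,\,v_iI),\qquad
A_i=\frac{\alpha_i\sigma_{i-1}^2}{\alpha_{i-1}\sigma_i^2},\quad
B_i=\frac{\alpha_{i-1}\beta_i}{\sigma_i^2},\quad
v_i=\frac{\beta_i\sigma_{i-1}^2}{\sigma_i^2}.
$$
The oracle and learned kernels are
$$Q_i^{\rm std}(x,\cdot)=\mathcal G_i(x,\bar y_i(x)),\qquad P_i^{\rm std}(x,\cdot)=\mathcal G_i(x,\hat y_i(x)).$$
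The sampler outputs $q_0^{\rm std}=\gamma^dP_N^{\rm std}\cdots P_1^{\rm std}$.

**Noise increments.** Define the signal-to-noise ratio (SNR) and its increments by
$$
\eta_i=\frac{\alpha_i^2}{\sigma_i^2},\qquad \Delta_i=\eta_{i-1}-\eta_i,\qquad \rho_i=\frac{\Delta_i}{\eta_i},\qquad \rho=\max_i\rho_i .
$$
The log-SNR span is $H=\log(\eta_0/\eta_N)=\sum_i\log(1+\rho_i)$. Put $c_i=\alpha_i/\sigma_i^2$. Since $\Delta_i=\alpha_{i-1}^2\beta_i/(\sigma_{i-1}^2\sigma_i^2)$, substitution gives
$$
c_iX_i=\eta_iY+\sqrt{\eta_i}\,Z,\qquad
c_{i-1}\big(A_ix+B_iy+\sqrt{v_i}\,z\big)=c_ix+\Delta_iy+\sqrt{\Delta_i}\,z. \tag{1}
$$
In particular $B_i^2/v_i=\Delta_i$, so
$$
\mathrm{KL}\big(\mathcal G_i(x,y)\,\|\,\mathcal G_i(x,y')\big)=\tfrac12\Delta_i\|y-y'\|^2. \tag{2}
$$

### 2.2 Decentralized diffusion models

Let $J\in\{1,\dots,L\}$ be a class label with priors $\pi_l>0$, and let $Z$ be independent of $(Y,J)$. Write $p_i^l$ and $\bar y_i^l$ for the marginal and oracle denoiser of the data law conditioned on $J=l$. Identifying laws with their densities, the true router is
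$$
a_i^l(x)=\pi_lp_i^l(x)/p_i(x). \tag{3}
$$
The learned experts $\hat y_i^l$ are Borel functions into $\mathbb R^d$. The learned router $\hat a_i$ is a Borel function into the probability simplex. The oracle and learned kernels are
$$
Q_i(x,\cdot)=\sum_la_i^l(x)\,\mathcal G_i(x,\bar y_i^l(x)),\qquad
P_i(x,\cdot)=\sum_l\hat a_i^l(x)\,\mathcal G_i(x,\hat y_i^l(x)),
$$
and $q_0=\gamma^dP_N\cdots P_1$. The standard sampler is the case $L=1$.

**Error budgets.** The network errors are
$$
\varepsilon_{\rm net,std}^2=\sum_i\Delta_i\,\mathbb E_{p_i}\|\hat y_i-\bar y_i\|^2,\qquad
\varepsilon_{\rm net,dec}^2=\sum_i\Delta_i\,\mathbb E_{p_i}\sum_la_i^l\,\|\hat y_i^l-\bar y_i^l\|^2 .
$$
With the expert diameter $D_i(x)=\max_{l,j}\|\hat y_i^l(x)-\hat y_i^j(x)\|$, the routing energy is
$$
\Psi_i=\mathbb E_{p_i}\log\Big[1+\big(e^{\Delta_iD_i^2}-1\big)\|\hat a_i-a_i\|_1^2\Big].
$$

### 2.3 Three classical inequalities

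For $t\ge0$,
$$
\frac t{1+t}\le\log(1+t)\le t. \tag{4}
$$
The *Gibbs inequality* states that, for probability measures $Q,P$ and a $Q$-integrable function $f$,
$$
Qf\le \mathrm{KL}(Q\|P)+\log Pe^f. \tag{5}
$$
When the divergence is finite, this is Jensen's inequality under $Q$ for the exponential of $f-\log(dQ/dP)$.

*Hoeffding's lemma* for a Bernoulli variable states that, for $q\in[0,1]$ and $\lambda\ge0$,
$$
\log(1-q+qe^\lambda)\le\lambda q+\lambda^2/8. \tag{6}
$$
Indeed, the left side has value $0$ and slope $q$ at $\lambda=0$. Its second derivative is a Bernoulli variance, hence at most $1/4$.

## 3 Discretization Rates and Routing Error

**Theorem 3.1** (Standard DDPM)**.** *Under Assumption 2.1,*
$$
\mathrm{TV}(p_0,q_0^{\rm std})\le\mathrm{TV}(p_N,\gamma^d)+d(2H+1)\rho+\tfrac12\,\varepsilon_{\rm net,std}.
$$

**Theorem 3.2** (Decentralized DDPM)**.** *Under Assumption 2.1, with the kernels of Section 2.2,*
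$$
\mathrm{TV}(p_0,q_0)\le\mathrm{TV}(p_N,\gamma^d)+d(2H+1)\rho+\Big[\tfrac12\,\varepsilon_{\rm net,dec}^2+\tfrac12\sum_{i=1}^N\Psi_i\Big]^{1/2}.
$$

**Recovering the JGC theorems.** Theorems 3.1 and 3.2 of Anonymous (2026) assume $\mathbb E\|Y\|^2<\infty$ and $\eta_i=\eta_0e^{-iH/N}$, with $\rho=e^{H/N}-1\le1$. Their conclusions are the two bounds above with $(9H+5)/4$ in place of $2H+1=(8H+4)/4$. Both therefore follow. On that grid $\rho\le2H/N$, so $H=O(\log N)$ gives the rate $O(d\log^2N/N)$.

Their bounded-diameter corollary follows from the upper bound in (4).

**Corollary 3.3** (Bounded expert diameter)**.** *If $D_i\le D$ holds $p_i$-almost everywhere for each $i$, then Theorem 3.2 holds with $\Psi_i$ replaced by $(e^{\Delta_iD^2}-1)\,\mathbb E_{p_i}\|\hat a_i-a_i\|_1^2$.*

Both theorems are trivial if $\rho>1$, because their right sides then exceed one. We prove them for $\rho\le1$.

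## 4 Error Decomposition and One-Step Analysis

Define the discretization and learning errors of step $i$ by
$$
\delta_i=\mathrm{TV}(p_{i-1},p_iQ_i),\qquad
k_i=\int\mathrm{KL}\big(Q_i(x,\cdot)\,\|\,P_i(x,\cdot)\big)\,p_i(dx).
$$

### 4.1 A global guarantee from one test function

The following lemma holds for arbitrary probability measures $p_0,\dots,p_N,\nu$ and Markov kernels $Q_i,P_i$ on $\mathbb R^d$.

**Lemma 4.1** (Global comparison)**.** *If $q_0=\nu P_N\cdots P_1$, then*
$$
\mathrm{TV}(p_0,q_0)\le\mathrm{TV}(p_N,\nu)+\sum_i\delta_i+\Big(\tfrac12\sum_ik_i\Big)^{1/2}.
$$

*Proof.* Fix a Borel set $S$ and $\lambda>0$, and define
$$
f_0=\lambda\mathbf 1_S,\qquad f_i=\log P_ie^{f_{i-1}}.
$$
Each $f_i$ takes values in $[0,\lambda]$. Its integrals under two probability measures therefore differ by at most $\lambda$ times their TV distance. Using this fact, and then (5) at each input $x$, gives
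$$
p_{i-1}f_{i-1}\le p_iQ_if_{i-1}+\lambda\delta_i\le p_if_i+k_i+\lambda\delta_i. \tag{7}
$$
At the last index, $\nu e^{f_N}=\nu P_N\cdots P_1e^{f_0}=q_0e^{f_0}$. Jensen's inequality and (6) give
$$
p_Nf_N-\lambda\,\mathrm{TV}(p_N,\nu)\le\nu f_N\le\log q_0e^{f_0}\le\lambda q_0(S)+\lambda^2/8. \tag{8}
$$
Sum (7) over $i$, add (8), and divide by $\lambda$:
$$
p_0(S)-q_0(S)\le\mathrm{TV}(p_N,\nu)+\sum_i\delta_i+\frac1\lambda\sum_ik_i+\frac\lambda8 .
$$
Take the infimum over $\lambda$ and the supremum over $S$. $\square$

In (7), the later learned steps enter only through the test function. The input of step $i$ always has the true law $p_i$, which is why no clipping is needed.

### 4.2 One step through the posterior-mean map

Let $V_i=\mathbb E\|Y-\bar y_i^J(X_i)\|^2$ be the within-class MMSE. The posterior mean minimizes quadratic loss, so comparison with the estimator $X_i/\alpha_i$ gives
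$$
0\le\eta_iV_i\le d. \tag{9}
$$

**Lemma 4.2** (One-step error)**.** *For every step,*
$$
\delta_i\le\Delta_i\big\{(1+\rho_i/2)V_i-V_{i-1}\big\}.
$$

*Proof.* By (3), $p_iQ_i=\sum_l\pi_l\,p_i^lQ_i^l$, where $Q_i^l$ is the standard oracle kernel of class $l$. Also $p_{i-1}=\sum_l\pi_lp_{i-1}^l$. TV is jointly convex and the claimed bound is linear in $(V_i,V_{i-1})$, so it suffices to treat one class.

*Setup.* Write $\eta=\eta_i$ and $\Delta=\Delta_i$. Let $G\sim\gamma^d$ be independent of $(Y,Z)$, and put
$$
U=\eta Y+\sqrt\eta\,Z,\qquad U'=U+\Delta Y+\sqrt\Delta\,G .
$$
The posterior of $Y$ given $U=u$ is proportional to $e^{\langle u,y\rangle-\eta\|y\|^2/2}p_d(dy)$. Denote its mean and covariance by $m(u)$ and $\Sigma(u)$. This weight times any polynomial in $y$ is bounded in $y$, locally uniformly in $u$. We may therefore differentiate under the integral, which shows that $m$ is smooth with Jacobian $\Sigma$. Set
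$$
\xi=Y-m(U),\qquad F(u)=u+\Delta m(u),\qquad \mathsf M(u)=I+\Delta\Sigma(u).
$$
The Jacobian of $F$ is $\mathsf M\succeq I$. Hence $\langle F(u)-F(w),u-w\rangle\ge\|u-w\|^2$, and $F$ is injective.

By (1), multiplication by $c_{i-1}$ sends $p_{i-1}$ to the law of $U'$, and $p_iQ_i$ to the law of $F(U)+\sqrt\Delta\,G$. Adding the same independent noise cannot increase TV, so
$$
\delta_i\le\sup_S\big\{\mathbb P(F(U)\in S)-\mathbb P(U+\Delta Y\in S)\big\}. \tag{10}
$$

*Change of variables.* Let $\varphi$ be the density of $\mathcal N(0,\eta I)$. For each $y$, the injective substitution $w=F(u)$ gives
$$
\int_S\varphi\big(w-(\eta+\Delta)y\big)\,dw\ \ge\ \int\mathbf 1_S(F(u))\,\varphi\big(u-\eta y-\Delta(y-m(u))\big)\det\mathsf M(u)\,du .
$$
Expand the square in the last Gaussian density and integrate over $p_d(dy)$. Since $\varphi(u-\eta y)\,du\,p_d(dy)$ is the law of $(U,Y)$, we get
$$
\mathbb P(U+\Delta Y\in S)\ge\mathbb E\big[\mathbf 1_S(F(U))\,e^\Lambda\big], \tag{11}
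$$
where
$$
\Lambda=\log\det\mathsf M(U)+\rho_i\langle U-\eta Y,\xi\rangle-\tfrac12\rho_i\Delta\|\xi\|^2 .
$$
The upper bound in (4), applied to eigenvalues, gives $0\le\log\det\mathsf M\le\Delta\operatorname{tr}\Sigma$. Together with (9), this shows that $\Lambda$ is integrable. Given $U$, the vector $\xi$ is centered with covariance $\Sigma(U)$, so $\langle U-\eta Y,\xi\rangle$ has conditional mean $-\eta\operatorname{tr}\Sigma(U)$. Thus
$$
\mathbb E[\Lambda\mid U]=\log\det\mathsf M(U)-\Delta(1+\rho_i/2)\operatorname{tr}\Sigma(U)\le0 .
$$
This sign implies $\mathbb E[\mathbf 1_S(F(U))\Lambda]\ge\mathbb E\Lambda$. Insert $e^\Lambda\ge1+\Lambda$ in (11), and use (10):
$$
\delta_i\le-\mathbb E\Lambda=\Delta(1+\rho_i/2)V_i-\mathbb E\log\det\mathsf M(U). \tag{12}
$$

*A linear estimator.* As a function of $y$, the likelihood of $(U,U')$ is proportional to $e^{\langle U',y\rangle-\eta_{i-1}\|y\|^2/2}$. The pair therefore gives the same posterior as $U'$ alone. Consequently, every estimator of $Y$ from $(U,U')$ has mean-square error at least $V_{i-1}$.

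Consider the estimator $m+\mathsf M^{-1}\Sigma\,(U'-F)$, with $m,\mathsf M,\Sigma,F$ evaluated at $U$. Since $U'-F=\Delta\xi+\sqrt\Delta\,G$, its error is $\mathsf M^{-1}(\xi-\sqrt\Delta\,\Sigma G)$. Given $U$, this error is centered with covariance
$$\mathsf M^{-1}(\Sigma+\Delta\Sigma^2)\mathsf M^{-1}=\mathsf M^{-1}\Sigma .$$
The lower bound in (4), applied to the eigenvalues of $\Delta\Sigma$, now yields
$$
\Delta V_{i-1}\le\mathbb E\operatorname{tr}(\mathsf M^{-1}\Delta\Sigma)\le\mathbb E\log\det\mathsf M .
$$
Substituting this in (12) proves the lemma. $\square$

### 4.3 Telescoping gives linear dimension

Put $r_i=\eta_iV_i$, which lies in $[0,d]$ by (9). For $\rho_i\le1$, (4) gives $\rho_i/2\le\rho_i/(1+\rho_i)\le\log(1+\rho_i)$. Dividing Lemma 4.2 by $\rho_i$ therefore gives
$$
\frac{\delta_i}{\rho_i}\le r_i-r_{i-1}+\frac{\rho_i}2\,r_i+\frac{\rho_i}{1+\rho_i}\,r_{i-1}\le r_i-r_{i-1}+2d\log(1+\rho_i).
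$$
Since $\delta_i\ge0$, it follows that on every grid with $\rho\le1$,
$$
\sum_i\delta_i\le\rho\sum_i\frac{\delta_i}{\rho_i}\le\rho\,(r_N-r_0+2dH)\le d(2H+1)\rho. \tag{13}
$$

*Proof of Theorem 3.1.* Take $L=1$. By (2), $\sum_ik_i=\frac12\varepsilon_{\rm net,std}^2$. Insert this and (13) in Lemma 4.1 with $\nu=\gamma^d$. $\square$

## 5 Routing Stability through the Gibbs Inequality

Estimate (13) already covers the mixture kernels. It remains to bound $k_i$.

**Lemma 5.1** (Routing error)**.** *At every input $x$, with all functions evaluated at $x$,*
$$
\mathrm{KL}\big(Q_i(x,\cdot)\,\|\,P_i(x,\cdot)\big)\le\Delta_i\sum_la_i^l\|\hat y_i^l-\bar y_i^l\|^2+\log\Big[1+\big(e^{\Delta_iD_i^2}-1\big)\|\hat a_i-a_i\|_1^2\Big].
$$

*Proof.* Suppress $i$ and $x$. Let $g_l$ be the density of $\mathcal G(x,\hat y^l)$, so that $P=\sum_l\hat a^lg_l$, and put $R=\sum_la^lg_l$. The logarithms of the densities $Q,R,P$ grow at most quadratically in absolute value, so they are $Q$-integrable. Apply (5) with reference measure $R$ and $f=\log(R/P)$:
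$$
\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|R)+Qf\le2\,\mathrm{KL}(Q\|R)+\log\int\frac{R^2}P. \tag{14}
$$
Joint convexity of KL and (2) give $2\,\mathrm{KL}(Q\|R)\le\Delta\sum_la^l\|\hat y^l-\bar y^l\|^2$.

For the last term of (14), use the norm $\|h\|_*=(\int h^2/P)^{1/2}$. Every probability density $h$ satisfies $\int h^2/P=1+\|h-P\|_*^2$. Convexity of $t\mapsto1/t$, followed by completing the square, gives
$$
1+\|g_l-P\|_*^2\le\sum_j\hat a^j\int\frac{g_l^2}{g_j}=\sum_j\hat a^je^{\Delta\|\hat y^l-\hat y^j\|^2}\le e^{\Delta D^2}.
$$
Both weight vectors sum to one, so $R-P=\sum_l(a^l-\hat a^l)(g_l-P)$. The triangle inequality gives
$$
\int\frac{R^2}P=1+\|R-P\|_*^2\le1+\big(e^{\Delta D^2}-1\big)\|\hat a-a\|_1^2 .
$$
Substitute both bounds in (14). $\square$

*Proof of Theorem 3.2.* Integrating Lemma 5.1 against $p_i$ and summing gives $\sum_ik_i\le\varepsilon_{\rm net,dec}^2+\sum_i\Psi_i$. Insert this and (13) in Lemma 4.1 with $\nu=\gamma^d$. $\square$

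## 6 Conclusion

The JGC guarantees for standard and decentralized DDPM follow from two telescoping sums and a Gaussian mixture estimate. The first sum follows a bounded test function and combines marginal TV errors with conditional KL errors. The second follows the normalized MMSE and gives linear dependence on dimension. The resulting bounds hold for every data law and every grid, with a smaller discretization constant.

## Appendix A: Relation to Prior Proofs

The works below are credited for ideas. None of their lemmas is assumed in Sections 4 and 5.

**The global comparison.** The inequality in Lemma 4.1 is Lemma E.1 of Anonymous (2026). It is proved there with the absorbing-state construction of Li & Yan (2025), which also appears in Aghapour & Bayraktar (2026, Appendix C). Our contribution is the proof by recursion, which we have not seen used for this inequality.

Its components are classical. Combining (5) and (6) is a textbook proof of Pinsker's inequality (Boucheron et al., 2013, Chapter 4). The recursion $f\mapsto\log Pe^f$ is the logarithmic transform of stochastic control (Dupuis & Ellis, 1997). Restricting the test functions in (5) underlies the divergences of Birrell et al. (2022). Giapitzakis et al. (2026) study score error in continuous time by propagating test functions linearly along the true process.

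**The one-step estimate.** The coordinates in (1) are those of stochastic localization (see Montanari, 2023). Changing variables along the denoising map and averaging the exponent under the posterior is the approach of Li et al. (2024), Li & Yan (2025), and Liang et al. (2026). The reduction (10) and the classwise averaging appear in JGC. The estimator in Lemma 4.2 is the usual linear least-squares estimator.

The closest result is that of Aghapour & Bayraktar (2026, Lemmas 2–3), which we describe following the account in arXiv:2612.37978. Their marginal TV bound contains the remainder $\Delta^2\,\mathbb E\operatorname{tr}[\Sigma^2(2I+\Delta\Sigma)^{-1}]$, and they control it by an MMSE inequality with increment $\Delta/2$. The idea of bounding the finite-step remainder by a decrease in MMSE is thus already in their work. We compare the log-determinant directly with the MMSE at the next grid point. Telescoping posterior variances over a grid also appears in Benton et al. (2024).

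**Routing.** The intermediate mixture $R$, inequality (14), and the overlap bound are from Anonymous (2026, Lemmas E.2–E.3 and Appendix E.4). We only shorten their derivation. For Gaussian mixtures, one application of (5) replaces the variational and truncation argument used there.
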